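# PAC-learning Arbitrary Quantum States with Noise in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gollakota and Liang showed that PAC-learning stabilizer states from noisy Pauli measurements is at least as hard as Learning Parity with Noise, and asked whether it can be done in subexponential time. We show that it can, and that the stabilizer assumption is unnecessary. Every $n$-qubit mixed state can be PAC-learned under every distribution on Pauli measurements, with arbitrary label noise, in classical time $2^{O(n/\log n)}$. This matches the best known running time for noisy parities. At constant error, the same algorithm attains Aaronson's $O(n)$ sample bound in time $2^{\delta n}$, for any constant $\delta>0$. Subexponential time also suffices for measurements made by Clifford circuits with $o(n)$ $T$ gates, and for products of single-qubit observables along arbitrary axes. We further prove that, at constant error, agnostically learning arbitrary states from Pauli measurements is polynomial-time equivalent to agnostically learning parities. Finally, $2^n\,\mathrm{poly}(1/\epsilon)$ statistical queries suffice for all states and all Pauli distributions, so the lower bound obtained from parities is optimal.

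## 1 Introduction

In the PAC model of Aaronson [Aar07], a learner sees two-outcome measurements drawn from a distribution $D$, each with its outcome on a fresh copy of an unknown $n$-qubit state $\rho$. It must then predict how $\rho$ responds to further measurements from $D$. Aaronson proved that $O(n)$ examples suffice at constant error. His learner searches over $2^n\times 2^n$ matrices, and faster learners have needed strong assumptions on $\rho$. The main example is Rocchetto's algorithm for stabilizer states under Pauli measurements [Roc18], which applies linear algebra to exact expectation values.

Gollakota and Liang [GL22] showed that noise is a serious obstacle even there. Learning stabilizer states with noise contains Learning Parity with Noise (LPN), and it requires exponentially many statistical queries (SQ). LPN itself can be solved in time $2^{O(n/\log n)}$ by the algorithm of Blum, Kalai and Wasserman (BKW) [BKW03]. They therefore asked whether stabilizer states have a subexponential noise-tolerant learner too. They also asked which other classes of states can be learned, and whether an SQ lower bound can substantially exceed the $2^n$ inherited from parities.

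We answer these questions by removing the assumption on the state. Our main result is *agnostic*: the labels may be arbitrary, and the learner must predict them nearly as well as the best quantum state does.

**Theorem 1.1.** *Let $a\ge1$ be an integer and $0<\epsilon\le 1/2$. A classical algorithm agnostically learns the class of all $n$-qubit states up to error $\epsilon$, under every distribution on Pauli measurements, using*
$$m=n\cdot(1/\epsilon)^{O(2^a)}\ \text{ examples and time }\ 2^{O(n/a)}\,\mathrm{poly}(m).$$

The learner does not know $D$, and each label is a single measurement outcome. Its hypothesis is a classical circuit that predicts expectation values. Three choices of $a$ are of particular interest. Here $c,\delta\in(0,1)$ are arbitrary constants.

| $a$ | Error | Examples | Time |
|---|---|---|---|
| $\lceil \frac c2\log n\rceil$ | $2^{-n^{1-c}}$ | $2^{O(n^{1-c/2})}$ | $2^{O(n/\log n)}$ |
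| $\lceil\frac12\log\log n\rceil$ | constant | $n^{1+o(1)}$ | $2^{O(n/\log\log n)}$ |
| $O(1/\delta)$ | constant | $O(n)$ | $O(2^{\delta n})$ |

To our knowledge, no $2^{o(n)}$-time learner was known for general states under arbitrary Pauli distributions, even without noise. The first two rows match the best known running times for LPN with unrestricted and with polynomially many examples [BKW03, Lyu05]. By the reduction of [GL22], improving the order of either exponent would improve those algorithms.

For stabilizer states we can remove the noise and output a state, as the question in [GL22] requires.

**Theorem 1.2.** *Under every distribution on Pauli measurements, stabilizer states are learnable in time $2^{O(n/\log n)}$ with classification noise at rate $\eta$, provided $\epsilon,\,1-2\eta\ge 2^{-n^{1-c}}$. The output is a state described by at most $n$ stabilizer generators.*

The method also reaches measurements outside the stabilizer formalism.

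**Theorem 1.3.** *All $n$-qubit states are agnostically learnable up to inverse-polynomial error:*

1. *in time $2^{o(n)}$, under every distribution on measurements made by Clifford circuits with $o(n)$ $T$ gates;*
2. *in time $2^{O(n/\log\log n)}$, under every distribution on tensor products of $\pm1$-valued single-qubit observables.*

The agreement with the running time for parities has a structural explanation.

**Theorem 1.4.** *Consider parities, stabilizer states under Pauli measurements, and arbitrary states under Pauli measurements. If one of these classes is agnostically learnable in polynomial time under every distribution, for every constant error, then all three are.*

**Theorem 1.5.** *For every distribution on Pauli measurements, all $n$-qubit states are SQ-learnable up to squared loss $\epsilon$ with $2^n\,\mathrm{poly}(1/\epsilon)$ queries of tolerance $\mathrm{poly}(\epsilon)$.*

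(Theorems 1.2 and 1.3 appear in more precise forms as Corollary 3.3 and Theorems 4.1 and 4.2.)

The idea behind Theorem 1.1 is to run the BKW sieve on operators. A labeled example is a unitary $Q=\pm P$, and the labels correlate with some state exactly when $\|\mathbb E Q\|$ is large. If $Q$ and $Q'$ agree on a block of qubits, then $Q^\dagger Q'$ acts trivially on that block. Multiplying two outcomes does not simulate a measurement of the product observable, so the usual analysis of BKW does not apply. What survives is the operator inequality
$$\mathbb E[Q^\dagger Q']\succeq(\mathbb EQ)^\dagger(\mathbb EQ),$$
which needs no commutativity. After all blocks have been eliminated, the left side is a scalar that we can estimate by sampling.

The paper is organized as follows.

- Section 2 defines the models and shows how a test for correlation yields a learner.
- Section 3 develops the sieve and proves Theorems 1.1 and 1.2.
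- Section 4 extends it to other measurements.
- Section 5 proves Theorem 1.4 and a non-uniform version for inverse-polynomial error. It also shows that learning general states *without* noise is already as hard as agnostically learning parities.
- Section 6 proves Theorem 1.5.

### 1.1 Related work

The closest classical work concerns parities under arbitrary distributions. Kalai, Mansour and Verbin [KMV08] learn them agnostically in time $2^{O(n/\log n)}$. Kothari, Lin and Manohar [KLM26] refute semirandom linear systems in the same time, and in time $2^{O(n/\log\log n)}$ from $n^{1+\Omega(1)}$ equations. They apply Cauchy–Schwarz across buckets and control the combinations in which every equation occurs an even number of times. Our sieve is an operator-valued version of that scheme. Saving examples by first multiplying random tuples is Lyubashevsky's idea [Lyu05]. The passage from testing to learning follows Vadhan [Vad17] and Kothari and Livni [KL18].

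For general states, known PAC and online learners take time exponential in $n$ [Aar07, ACH+18]. Efficient PAC learners cover special classes [Roc18, Yog19].

A learner that chooses its own measurements has much more power. Bell sampling then gives agnostic tomography of stabilizer states [CGYZ25], and there are efficient protocols for Pauli shadow tomography [KGKB25, Li26]. Those algorithms need access to copies of $\rho$, whereas our learner receives a classical data set that it does not control. In Section 5 we borrow two tools from King, Gosset, Kothari and Babbush [KGKB25]: a coloring lemma and the idea of a mimicking state.

## 2 Preliminaries

**Notation and terminology.** We identify a two-outcome measurement $\{E,I-E\}$ with the observable $O=2E-I$. Its outcome on $\rho$ is a random sign with mean $f_\rho(O)=\mathrm{Tr}(O\rho)$. A *Pauli measurement* has $O=\pm W_x$, where the strings $W_x\in\{I,X,Y,Z\}^{\otimes n}$ are indexed by $x\in\mathbb F_2^{2n}$ in the usual way. The sign can be moved into the label, so we take it to be positive and write $f_\rho(x)$.

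For a matrix, $\|\cdot\|$ is the operator norm. For functions, $\langle f,g\rangle_D=\mathbb E_D[fg]$ and $\|f\|_D^2=\langle f,f\rangle_D$. We write $\log$ for the base-two logarithm.

### 2.1 Learning models

Let $\mathcal C$ be a class of functions from a domain $\mathcal X$ to $[-1,1]$. Examples $(x,Y)$ are drawn independently from an arbitrary distribution on $\mathcal X\times\{-1,1\}$, whose marginal on $\mathcal X$ is $D$.

**Definition 2.1** (Agnostic learning). A learner *agnostically learns* $\mathcal C$ up to error $\epsilon$ if, with probability at least $0.99$, it outputs a circuit $h:\mathcal X\to[-1,1]$ such that
$$\mathbb E[(Y-h)^2]\le\inf_{f\in\mathcal C}\mathbb E[(Y-f)^2]+\epsilon, \tag{1}$$
$$\mathbb E[Y\operatorname{sign}h]\ge\sup_{f\in\mathcal C}\mathbb E[Yf]-\epsilon. \tag{2}$$

When the labels are outcomes of measuring $\rho$, condition (1) for the class of all states says that $\|h-f_\rho\|_D^2\le\epsilon$. This is the guarantee in [GL22], except that $h$ need not come from a state. For Boolean classes, (2) is the usual agnostic guarantee. Our learners satisfy both conditions. Whenever we assume an agnostic learner, we use only (2).

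In the SQ model of [GL22], the learner knows $D$ and receives no examples. It submits functions $\varphi:\mathcal X\times\{-1,1\}\to[-1,1]$ and receives $\mathbb E[\varphi(x,Y)]$ up to a tolerance $\tau$.

**Definition 2.2** (Weak learning). A *$(\gamma,\beta)$-weak learner* for $\mathcal C$ outputs a circuit $w:\mathcal X\to[-1,1]$ with the following property. Whenever $\sup_{f\in\mathcal C}|\mathbb E[Yf]|\ge\gamma$, the quantity $|\mathbb E[Yw]|$ is at least $\beta$ on average over the learner's examples and coins.

An agnostic learner with error $\gamma/2$ gives a $(\gamma,\gamma/5)$-weak learner: multiply all labels by one random sign and run it.

### 2.2 From tests to learners

The first lemma is boosting by relabeling [KK09, Fel10].

**Lemma 2.3.** *Let $\beta\le\gamma$. Given a $(\gamma,\beta)$-weak learner, one can agnostically learn $\mathcal C$ up to error $8\gamma$ with $\mathrm{poly}(1/\beta)$ calls to it, $\mathrm{poly}(1/\beta)$ further examples, and polynomial overhead in time. Every call uses the marginal $D$.*

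*Proof.* Start with $h=0$. We will reach an $h$ such that
$$|\mathbb E[(Y-h)f]|\le2\gamma\quad\text{for all }f\in\mathcal C\cup\{h,\operatorname{sign}h\}. \tag{3}$$

In each round, replace every label by a random sign of mean $(Y-h)/2$, and run the weak learner $O(\beta^{-1}\log(2/\beta))$ times on fresh examples. Form a candidate list from its outputs, $h$, $\operatorname{sign}h$, and their negations.

If (3) fails for some $f\in\mathcal C$, then each output satisfies $|\mathbb E[(Y-h)w]|\ge\beta$ with probability at least $\beta/2$. So whenever (3) fails, with high probability some candidate has $\mathbb E[(Y-h)w]\ge\beta$.

Estimate this expectation to within $\beta/4$ for each candidate. If all estimates are below $3\beta/4$, stop. Otherwise take a candidate whose estimate is at least $3\beta/4$, and replace $h$ by $h+\beta w/2$, clipped to $[-1,1]$. This lowers $\mathbb E[(Y-h)^2]$ by at least $\beta^2/4$, so there are at most $4/\beta^2$ updates. With suitable constants the total failure probability is at most $0.01$.

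Finally, (3) gives, for every $f\in\mathcal C$,
$$\mathbb E[(Y-h)^2]-\mathbb E[(Y-f)^2]\le2\,\mathbb E[(Y-h)(f-h)]\le8\gamma,$$
$$\mathbb E[Y\operatorname{sign}h]\ge\mathbb E|h|-2\gamma\ge\mathbb E[hf]-2\gamma\ge\mathbb E[Yf]-4\gamma.\qquad\square$$

The second lemma is Yao's hybrid argument, as used in [Vad17, KL18].

**Lemma 2.4.** *Let $\Psi$ be a real function of $m$ labeled examples. Let $\Delta$ be its expectation on true examples minus its expectation when all labels are replaced by uniform signs.*

*Choose $i\in[m]$ uniformly. Fill the positions before $i$ with true examples and the positions after $i$ with uniformly relabeled ones. Define*
$$w(x)=\tfrac12\big[\Psi(\ldots,(x,+1),\ldots)-\Psi(\ldots,(x,-1),\ldots)\big],$$
*with $x$ in position $i$. Then $\mathbb E[Yw(x)]=\Delta/m$, averaged over the choice of $w$.*

*Proof.* The quantity $Yw(x)$ is the value of $\Psi$ with label $Y$ in position $i$, minus its average over a uniform label in that position. The expectations of these differences telescope over $i$. $\square$

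In particular, a test with acceptance gap $\Delta$ gives a weak learner with $\beta=\Delta/m$. If the test is randomized, we draw its coins once and store them in $w$.

## 3 A subexponential-time learner for all states

### 3.1 A sieve for operators

Fix Pauli observables $O_1,\dots,O_m$. For labels $y\in\{-1,1\}^m$, put
$$H_y=\frac1m\sum_{i=1}^m y_iO_i.$$
The largest absolute empirical correlation between $y$ and a state is $\|H_y\|$. We construct a statistic that is bounded below in terms of this norm and is very small on random labels.

Split the qubits into $a$ blocks of size at most $\lceil n/a\rceil$. Let $b=2\lceil n/a\rceil$, so that each block carries at most $2^b$ Pauli strings. Let $k\ge1$ be an integer, and put $K=2^ak$, with $K\le m$.

An *item* is either *null* or a pair $(u,Q)$. Here $u$ is a word over $[m]$, and $Q$ is a phase times a Pauli string. The *value* of $(u,Q)$ under labels $y$ is $y_uQ$, where $y_u=\prod_l y_{u_l}$. A null item has value zero.

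We define a distribution on items for each level $j=0,\dots,a$.

**Level $0$.** Choose $u\in[m]^k$ uniformly and set $Q=O_{u_1}\cdots O_{u_k}$.

**Level $j\ge1$.** A *prepared item* is obtained as follows.

1. Draw an item of level $j-1$.
2. Make it null with probability $1/2$.
3. Assign it a *bucket*. For a non-null item, this is its string of tensor factors on block $j$. A null item receives a uniformly random bucket.

To draw an item of level $j$, draw one prepared item, and then a second conditioned on having the same bucket. If either is null, return null. Otherwise, from $(u,Q)$ and $(u',Q')$ return $(uu',Q^\dagger Q')$.

These distributions do not depend on $y$. Because of the null items, every bucket $c$ has probability $p_c\ge2^{-b-1}$, however the $O_i$ were chosen.

Let $M_j(y)$ be the expected value of an item of level $j$. Such an item acts trivially on the first $j$ blocks. Hence $M_a(y)=\Phi(y)I$ for a scalar $\Phi(y)$.

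**Lemma 3.1.** *The following hold for all $O_1,\dots,O_m$.*

1. *For every $y$, the number $\Phi(y)$ is real and $\Phi(y)\ge2^{-b}(\|H_y\|/4)^K$.*
2. *For uniformly random $y$, $\ \mathbb E\,\Phi(y)\le2^{b2^a}(K/m)^{K/2}$.*
3. *In time $\mathrm{poly}(3^aN,m,n)$ one can generate $N$ items of level $a$ whose joint law is within total variation distance $a2^{b+1}\exp(-N/2^{b+5})$ of independent draws.*

The factor $2^{-b}$ in part 1 is needed only in Section 4.2.

*Proof.* **Part 1.** Let $A_c$ be the mean value of a prepared item, conditioned on bucket $c$. Then $A=\sum_cp_cA_c$ equals $M_{j-1}/2$. The two items being paired are independent given their bucket, so
$$M_j=\sum_cp_cA_c^\dagger A_c=A^\dagger A+\sum_cp_c(A_c-A)^\dagger(A_c-A)\succeq A^\dagger A. \tag{4}$$
Thus $M_j$ is positive semidefinite and $\|M_j\|/4\ge(\|M_{j-1}\|/4)^2$. Also $M_0=H_y^k$, and $H_y$ is Hermitian. Therefore
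$$\Phi(y)=\|M_a\|\ge(\|H_y\|^k/4)^{2^a}\ge(\|H_y\|/4)^K.$$

**Part 2.** Let $\pi_j(u)$ be the probability that an item of level $j$ is non-null with word $u$. Conditioning on a bucket increases any probability by a factor of at most $2^{b+1}$. Each of the two items survives step 2 with probability $1/2$. Hence
$$\pi_j(uu')\le2^b\,\pi_{j-1}(u)\,\pi_{j-1}(u').$$
Starting from $\pi_0(u)=m^{-k}$, we get $\pi_a(u)\le2^{b2^a}m^{-K}$ for every $u\in[m]^K$.

The expectation of $y_u$ vanishes unless each index occurs an even number of times in $u$. Such a word can be specified by pairing its positions and giving each pair an index, so there are at most $K^{K/2}m^{K/2}$ of them. Every value has norm at most one, and the bound follows.

**Part 3.** To obtain $N'\ge N$ items of level $j$, take $3N'$ independent prepared items. Call the first $N'$ *left* items and the others *right* items. Match each left item with the earliest unused right item in its bucket.

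With an infinite supply of right items, the right items of each bucket would form an independent sequence of draws from that bucket. The resulting pairs would then be independent and have the required law.

Our finite supply gives the same pairs unless some bucket has more than $\frac32N'p_c$ left items or fewer than $\frac32N'p_c$ right items. By Chernoff bounds, this has probability at most $2\exp(-N'p_c/16)$ for bucket $c$. If it happens, we return null items. Start from $3^aN$ items of level $0$, and take a union bound over buckets and levels. $\square$

### 3.2 The weak learner

Thresholding $\Phi$ and applying Lemma 2.4 would give an advantage of about $1/m$. Boosting would then lose the linear dependence on $n$ in the sample bound. A smoothed logarithm of $\Phi$ gives advantage about $K/m$, which will be independent of $n$.

**Proposition 3.2.** *For $0<\gamma\le1/2$, the class of all states has a $(\gamma,\gamma^{O(2^a)})$-weak learner under Pauli measurements. It uses $m\le b\,(1/\gamma)^{O(2^a)}$ examples and time $2^{O(b)}\,\mathrm{poly}(m,n)$.*

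*Proof.* Set
$$\ell=\Big\lceil\log\frac{1024}\gamma\Big\rceil,\qquad k=\Big\lceil\frac b{2^a\ell}\Big\rceil,\qquad K=2^ak,\qquad m=K\cdot2^{2^{a+2}\ell},\qquad\theta=2^{-b-K\ell}.$$
Then $b\le K\ell\le b+2^a\ell$. This gives the claimed bound on $m$, and also $1/\theta\le2^{2b}m$. By Lemma 3.1(2), for uniform $y$,
$$\mathbb E\,\Phi(y)\le2^{b2^a-2^{a+1}K\ell}\le2^{-2^aK\ell}\le\theta. \tag{5}$$

Let $\zeta_1,\dots,\zeta_m$ be independent signs of mean $1/2$, and write $y\zeta$ for the coordinatewise product. Define
$$\widetilde\Phi(y)=\mathbb E_\zeta\,\Phi(y\zeta),\qquad\Psi=\ln\big(1+\widetilde\Phi(y)/\theta\big).$$
We regard $\Psi$ as a function of the $m$ examples $(O_i,y_i)$.

*Random labels.* By (5) and Jensen's inequality, $\mathbb E\Psi\le\ln2$.

*Correlated labels.* Suppose $|\mathbb E[Yf_\rho]|\ge\gamma$ for some state $\rho$. Since $m\ge8/\gamma^2$, Chebyshev's inequality gives
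$$\|H_y\|\ge|\mathrm{Tr}(H_y\rho)|\ge\gamma/2$$
with probability at least $1/2$. We have $\mathbb E_\zeta H_{y\zeta}=H_y/2$, and $\|\cdot\|^K$ is convex. On this event, Lemma 3.1(1) therefore gives
$$\widetilde\Phi(y)\ge2^{-b}(\gamma/16)^K\ge64^K\theta.$$
As $\Psi\ge0$ always, $\mathbb E\Psi\ge\frac K2\ln64\ge K+\ln2$. The gap in Lemma 2.4 is thus $\Delta\ge K$.

*Bounded differences.* Flipping one coordinate of $y$ changes the probability of each value of $y\zeta$ by a factor of at most $3$. Since $\Phi\ge0$, it changes $\widetilde\Phi$ by at most the same factor, and $\Psi$ by at most $\ln3$. So the function $w$ from Lemma 2.4 satisfies $|w|\le1$. Its expected correlation with $Y$ is at least $K/m$.

*Evaluation.* Generate $N=\lceil Cab\,2^b(m/\theta)^2\rceil$ items by Lemma 3.1(3), for a large constant $C$. Their values are scalars. Average the real parts of these values under labels $y\zeta$, using a fresh $\zeta$ for each item, and replace a negative average by zero. This estimates $\widetilde\Phi(y)$ with expected absolute error at most $\theta/(2m)$.

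The map $t\mapsto\ln(1+t/\theta)$ is $(1/\theta)$-Lipschitz for $t\ge0$. We therefore obtain an estimate $\widehat w$ of $w$ with expected error at most $1/(2m)$. Clip it to $[-1,1]$ and store the coins in the hypothesis. Its expected correlation with $Y$ is at least $K/(2m)=\gamma^{O(2^a)}$. Its evaluation time is $2^{O(b)}\,\mathrm{poly}(m,n)$. $\square$

*Proof of Theorem 1.1.* Combine Proposition 3.2 and Lemma 2.3, with $\gamma=\epsilon/8$ and $b=2\lceil n/a\rceil$. $\square$

### 3.3 Learning stabilizer states with noise

Suppose a stabilizer state $\sigma$ passes through an unknown Pauli channel $\Lambda$. Each measurement outcome is then flipped with probability $\eta<1/2$. A Pauli channel rescales each Pauli expectation, so
$$\mathbb E[Y\mid x]=\lambda(x)f_\sigma(x)$$
for some function $\lambda$.

Classification noise alone has $\lambda=1-2\eta$. Global depolarizing noise at rate $p$ contributes a factor $1-p$. Depolarizing each qubit at rate $p$ contributes $(1-p)^{r}$ on strings of weight $r$.

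**Corollary 3.3.** *Suppose $\lambda\ge\lambda_0$ on the support of $D$, where $\lambda_0$ is known and $\lambda_0,\epsilon\ge2^{-n^{1-c}}$. In time $2^{O(n/\log n)}$, with probability at least $0.97$, one can find a state $\sigma'$ with $\|f_{\sigma'}-f_\sigma\|_D^2\le\epsilon$. It is the normalized projector onto a stabilizer code, given by its generators.*

*Proof.* Set the label to $+1$ whenever the observable is the identity. The examples are now noiseless examples for the mixed state
$$\rho=(1-2\eta)\Lambda(\sigma)+2\eta I/2^n.$$
Let $s=\lceil100n/\epsilon\rceil$. Theorem 1.1 with $a=\lceil\frac c2\log n\rceil$ finds, within the stated time, an $h$ with
$$\|h-f_\rho\|_D^2\le\lambda_0^2/(400s).$$

Let $\widehat f(x)=\operatorname{sign}h(x)$ if $|h(x)|\ge\lambda_0/2$, and let $\widehat f(x)=0$ otherwise. The function $f_\sigma$ takes values in $\{-1,0,1\}$. So $\widehat f(x)\ne f_\sigma(x)$ implies $|h(x)-f_\rho(x)|\ge\lambda_0/2$, which has probability at most $1/(100s)$. With probability at least $0.99$, $\widehat f$ is therefore exactly correct on $s$ fresh points.

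We finish as in [Roc18]. Let $S'$ be generated by the operators $\widehat f(x)W_x$, over the fresh points with $\widehat f(x)\neq0$. It is a subgroup of the stabilizer group $S$ of $\sigma$. Output $\sigma'=2^{-n}\sum_{P\in S'}P$.

The squared loss is the probability that $W_x$ belongs to $\pm S$ but not to $\pm S'$. Among $s+1$ points, at most $n$ can lie in $\pm S$ and be independent of the other points in $\pm S$. By symmetry, the expected loss with exact labels is at most $n/(s+1)\le\epsilon/100$. Markov's inequality completes the proof. $\square$

This proves Theorem 1.2. It also covers constant-rate depolarizing noise on every qubit, for measurements of weight at most $n^{1-\Omega(1)}$.

## 4 Beyond Pauli measurements

### 4.1 Clifford circuits with few $T$ gates

A *$t$-doped measurement* appends ancillas in the state $|0\rangle$ and applies a polynomial-size circuit of Clifford gates and at most $t$ $T$ gates. It accepts if a designated set of qubits all read zero. The circuit and the designated set are part of the example, and may change from one example to the next.

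**Theorem 4.1.** *Let $\epsilon\le1/2$ and $s=t+\log(1/\epsilon)\le n/4$. All $n$-qubit states are agnostically learnable up to error $\epsilon$, under every distribution on $t$-doped measurements, in time $2^{O(n/\log(n/s))}$.*

*Proof.* Given such a measurement $O$, we first sample a signed $n$-qubit Pauli $\widetilde O$ with
$$\mathbb E\,\widetilde O=O/(3\cdot2^{t/2}).$$
We use Pauli propagation [RLCK19].

Let $\Pi$ be the accepting projector. With probability $2/3$, start with a uniformly random $Z$-string on the designated qubits. Otherwise start with $-I$. The mean is $(2\Pi-I)/3$.

Now conjugate backwards through the circuit. A Clifford gate sends a signed Pauli to a signed Pauli. A $T$ gate either fixes it or sends it to $(P_1+P_2)/\sqrt2$, for signed Paulis $P_1,P_2$. In the first case, multiply by a random sign of mean $2^{-1/2}$. In the second, choose $P_1$ or $P_2$ uniformly. Each $T$ gate thus scales the mean by $2^{-1/2}$. If there are fewer than $t$ of them, supply the missing factors with further random signs.

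At the end, discard the ancilla part. Its expectation in the all-zero state is $0$ or $1$. If it is $0$, multiply by a uniform sign.

Replacing each $O$ by $\widetilde O$ scales every correlation $\mathbb E[Yf_\rho]$ by $1/(3\cdot2^{t/2})$. Run Proposition 3.2 on the converted examples with threshold $\epsilon/(24\cdot2^{t/2})$. Convert test points in the same way, with coins stored in the hypothesis. This gives an $(\epsilon/8,2^{-O(2^as)})$-weak learner for the original problem.

By Lemma 2.3, the total time is $2^{O(n/a+2^as)}\,\mathrm{poly}(n)$. Take $a=\lfloor\frac12\log(n/s)\rfloor$. $\square$

### 4.2 Products of arbitrary single-qubit observables

A *product measurement* has observable $O=O^{(1)}\otimes\cdots\otimes O^{(n)}$, where each factor is a Hermitian unitary. Operationally, one measures a set of qubits along arbitrary axes and reports the parity of the outcomes. The Pauli coefficients of such an observable can have total magnitude $3^{n/2}$, so the preceding reduction is too costly.

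We instead run the sieve in $SU(2)^n$, rounding each block just before it is eliminated. Varying the precision and the block size between rounds is an idea from BKW algorithms for Learning With Errors [KF15, GJS15]. In this subsection we count arithmetic operations on real numbers.

**Theorem 4.2.** *Theorem 1.1 holds for product measurements, with running time $2^{O(n/\log(a+1))}\,\mathrm{poly}(m)$. In particular, $a=\lceil\frac12\log n\rceil$ gives time $2^{O(n/\log\log n)}$ at inverse-polynomial error.*

*Proof.* The operator in an item is now a phase times a tensor product of elements of $SU(2)$. Identify $SU(2)$ real-linearly with the unit sphere in $\mathbb R^4$.

For each $i\ge1$, fix a $2^{-i}$-net $\mathcal N_i$ of this sphere, of size $2^{O(i)}$. Every unit vector has inner product at least $r_i=1-4^{-i}/2$ with some net point. Hence the convex hull of $\mathcal N_i$ contains the ball of radius $r_i$. Given $U\in SU(2)$, we can therefore sample $\widetilde U\in\mathcal N_i$ with $\mathbb E\widetilde U=r_iU$, in time $2^{O(i)}$.

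Let $b_0=\lceil n/\ln(a+1)\rceil$. For level $j$, write $i=a-j+1$, and give block $j$ at most $\lceil b_0/i\rceil$ qubits. These blocks can cover all qubits, because $\sum_{i\le a}b_0/i\ge n$.

When preparing an item for level $j$, independently round its factors on block $j$ to $\mathcal N_i$. Its bucket is the resulting tuple of net points. Two items in one bucket cancel exactly on that block. Each level has at most $2^b$ buckets, for some integer $b$ with $b_0\le b=O(b_0+a)$.

The proofs of Lemma 3.1(2) and (3) apply unchanged. In part 1, rounding multiplies the mean of every item by the same scalar
$$s_j=r_i^{|\text{block }j|}\ge2^{-b_04^{-i}}.$$
Inequality (4) now gives $\|M_j\|/4\ge(s_j\|M_{j-1}\|/4)^2$. The total additional loss is
$$\prod_{j=1}^a s_j^{2^{a-j+1}}\ge\prod_{i\ge1}2^{-b_02^{-i}}=2^{-b_0}\ge2^{-b}.$$

So all three parts of Lemma 3.1 hold as stated. They are the only properties of the sieve used in Proposition 3.2. That proposition and Lemma 2.3 give the result. $\square$

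## 5 Equivalence with learning parities

A parity on $\{0,1\}^n$ is the function $f_\rho$ of a computational basis state, restricted to $Z$-strings [GL22]. An agnostic learner for all states is therefore one for stabilizer states, and one for stabilizer states is one for parities. This section gives reductions in the other direction.

### 5.1 Constant error

We use the following result.

**Lemma 5.1** ([KGKB25, Lemma 11]). *A set of $m$ Pauli strings on $n$ qubits, containing at most $\omega$ pairwise anticommuting strings, can be partitioned into at most $(2n+1)^{\omega-1}$ commuting sets in time $\mathrm{poly}(m,n^\omega)$.*

*Proof of Theorem 1.4.* Fix a constant $\gamma$. Suppose parities are agnostically learnable up to error $\gamma/8$ in time $T=\mathrm{poly}(n)$. Put
$$\omega=\lceil64/\gamma^2\rceil,\qquad q=(2n+1)^\omega,\qquad s=\lceil10^5qT/\gamma^2\rceil,\qquad m=\lceil8qs/\gamma\rceil.$$
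Consider the following test on $m$ examples $(O_i,y_i)$.

1. By exhaustive search, remove disjoint groups of $\omega$ pairwise anticommuting observables until none remains.
2. Use Lemma 5.1 to partition the rest into at most $q$ commuting classes, keeping repeated observables together. Discard classes with fewer than $s$ examples.
3. For each remaining class, find a Clifford unitary that maps its observables to signed $Z$-strings. Move the signs into the labels.
4. Run the parity learner on the uniform distribution over the class, once with these labels and once with their negations. Accept if the sign of some hypothesis has correlation at least $\gamma/8$ with the labels on its whole class.

The test takes polynomial time, and the partition does not depend on the labels.

Suppose $|\mathbb E[Yf_\rho]|\ge\gamma$ for some $\rho$. With probability at least $0.99$, we have $\|\sum_iy_iO_i\|\ge\gamma m/2$. The signed sum over an anticommuting group has norm $\sqrt\omega\le\gamma\omega/8$, so these groups contribute at most $\gamma m/8$ in total. The discarded classes contribute at most $qs\le\gamma m/8$.

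Some remaining class $J$ therefore has $\|\sum_{i\in J}y_iO_i\|\ge\gamma|J|/4$. After step 3 this sum is diagonal. So some parity has absolute correlation at least $\gamma/4$ with the labels on $J$. The test accepts with overall probability at least $0.98$.

Now suppose the labels are uniform. Each run reads at most $T$ of them. Conditioned on what it reads, its correlation on the class is at most $T/s\le\gamma/16$ plus a mean-zero term of variance at most $1/s$. By Chebyshev's inequality and a union bound, the test accepts with probability at most $512q/(s\gamma^2)\le0.01$.

Lemmas 2.4 and 2.3 turn the test into a polynomial-time agnostic learner for all states, with error $8\gamma$. $\square$

Together with [KMV08], this reduction gives a second route to subexponential time at constant error. It does not give the sample bounds of Theorem 1.1, or the small errors needed in Corollary 3.3 and Theorem 4.1.

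### 5.2 Inverse-polynomial error for a known distribution

When $D$ is known, as in [GL22], the dependence on $\epsilon$ can be made polynomial. We show that a few reference states, chosen from $D$ alone, serve as mimicking states for every possible target.

For $z\in\mathbb F_2^{2n}$, define $\chi_z(x)$ by $W_zW_xW_z=\chi_z(x)W_x$. These functions are exactly the $4^n$ parities of $x$.

**Lemma 5.2.** *For every distribution $D$ on Pauli measurements and every $0<\xi<1$, there are states $\sigma_1,\dots,\sigma_r$, with $r\le1/\xi$, such that the functions*
$$g_i=\frac{\xi^2f_{\sigma_i}}{\xi^3+\sum_jf_{\sigma_j}^2}$$
*are bounded by $1$ and have the following property. Suppose $|\varphi|\le1$ and $|\langle\varphi,f_\rho\rangle_D|\ge6\xi$ for some state $\rho$. Then for some $i$, at least $\xi^42^n$ values of $z$ satisfy*
$$|\langle\varphi,g_i\chi_z\rangle_D|\ge2\xi^4.$$

*Proof.* Say that $\sigma$ *covers* $x$ if $|f_\sigma(x)|\ge\xi$. Choose states one at a time, for as long as some state covers new points of total $D$-mass at least $\xi$. This stops after $r\le1/\xi$ steps. The arithmetic–geometric mean inequality gives $|g_i|\le\sqrt\xi/2$.

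Let $F=\sum_jf_{\sigma_j}^2$. For every state $\rho$,
$$\mathbb E_D\Big|f_\rho-\xi^{-2}\sum_ig_if_{\sigma_i}f_\rho\Big|=\mathbb E_D\Big[|f_\rho|\,\frac{\xi^3}{\xi^3+F}\Big]\le3\xi.$$
Indeed, the integrand is at most $\xi$ at covered points, where $F\ge\xi^2$. It is also at most $\xi$ wherever $|f_\rho|<\xi$. The remaining points have mass less than $\xi$, by the stopping rule. It follows that some $i$ satisfies
$$|\langle\varphi,g_if_{\sigma_i}f_\rho\rangle_D|\ge3\xi^4. \tag{6}$$

We now use the identity behind Bell sampling. Expanding both states in the Pauli basis gives
$$\nu(z):=2^{-n}\,\mathrm{Tr}(\rho W_z\sigma_iW_z)=4^{-n}\sum_xf_\rho(x)f_{\sigma_i}(x)\chi_z(x).$$
By Fourier inversion, $f_\rho f_{\sigma_i}=\sum_z\nu(z)\chi_z$. Evaluating at $x=0$ shows that $\nu$ sums to one. Its definition shows that $0\le\nu(z)\le2^{-n}$.

By (6), the quantity $|\langle\varphi,g_i\chi_z\rangle_D|\le1$ has mean at least $3\xi^4$ under $\nu$. It is therefore at least $2\xi^4$ on a set of $\nu$-mass at least $\xi^4$. That set has at least $\xi^42^n$ elements. $\square$

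**Theorem 5.3.** *For every Pauli distribution $D$ and every $\epsilon$, there are $O(1/\epsilon)$ reference states with the following property. Suppose the learner and its hypothesis may perform each measurement they encounter on $\mathrm{poly}(1/\epsilon)$ copies of these states.*

*Then agnostically learning all $n$-qubit states under $D$ reduces in polynomial time to agnostically learning parities on $2n$ bits. The reduction makes $\mathrm{poly}(1/\epsilon)$ calls, each with marginal $D$ and error $\mathrm{poly}(\epsilon)$.*

*Proof.* Apply Lemma 5.2 with $\xi=\epsilon/48$. For each point $x$, estimate every $f_{\sigma_j}(x)$ and substitute the estimates into the formula for $g_i$. This formula is bounded by $1$ and has Lipschitz constant $\mathrm{poly}(1/\xi)$. So polynomially many copies give estimates $\widehat g_i$ with $\mathbb E|\widehat g_i-g_i(x)|\le\xi^4$. Treat these estimates as part of the input point.

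Consider any labels on this extended domain with $|\mathbb E[Yf_\rho]|\ge6\xi$ for some $\rho$. Lemma 5.2, applied to $\varphi(x)=\mathbb E[Y\mid x]$, gives $i$ and $z$ with
$$|\mathbb E[Y\widehat g_i\chi_z]|\ge\xi^4.$$

Choose $i$ uniformly, and replace each label by a random sign of mean $Y\widehat g_i$. Use the parity learner as a weak learner with threshold $\xi^4$ to obtain $w$, and output $\widehat g_i\,w(x)$. This is a $(6\xi,\xi^5/5)$-weak learner for all states. Now apply Lemma 2.3. $\square$

This reduction is non-uniform. The reference states are quantum advice that depends only on $D$ and $\epsilon$, and we do not claim that they can be prepared efficiently.

### 5.3 The noiseless problem is already hard

For general states, noise is not needed to obtain the hardness of agnostic parity learning.

**Theorem 5.4.** *Suppose diagonal $N$-qubit states are learnable up to squared loss $\epsilon$ in time $\mathrm{poly}(N/\epsilon)$, from noiseless single-shot outcomes, under every distribution on $Z$-strings. Then parities on $n$ bits are agnostically learnable under every distribution in time $\mathrm{poly}(n/\epsilon)$.*

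*Proof.* Let the assumed running time be $(N/\epsilon)^c$ for $\epsilon\le1/2$, with $c$ an integer. Implied constants below may depend on $c$. By Lemmas 2.3 and 2.4, it suffices to distinguish, in time $\mathrm{poly}(n/\gamma)$, uniform labels from labels satisfying
$$\mathbb E[Y\chi(x)]=\alpha,\qquad|\alpha|\ge\gamma,$$
for some parity $\chi$. We may assume $\gamma\le1/2$.

Let $\tau=(\gamma/n)^C$ for a large constant $C$, and let $k=\lceil\tau^{-3}\rceil$. Let $\lambda=c'\gamma^{6c+1}$ for a small constant $c'>0$. From $k$ examples and a uniform sign $B$, form
$$u=\big((x_1,BY_1),\dots,(x_k,BY_k)\big).$$
Encode $u$ as a string of $N=k(n+1)+1$ bits whose last bit is $1$. Give it a random label of mean $\lambda B$.

The test runs the assumed learner on such examples with error $\lambda^2/16$, enforcing its time bound, and obtains a hypothesis $h$. It accepts if an empirical estimate of $\mathbb E[Bh(u)]$, accurate to $\lambda/8$ with probability $0.99$, exceeds $\lambda/4$.

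If the original labels are uniform, then $B$ is independent of $u$. So $\mathbb E[Bh(u)]=0$, and the test rejects with probability at least $0.99$.

In the correlated case, we show that the new examples are almost exactly noiseless examples for a diagonal state. The function
$$v(u)=\frac1k\sum_{i=1}^kBY_i\,\chi(x_i)$$
is an average of parities of $u$. By Hoeffding's inequality, $|v(u)-B\alpha|\le\tau$ except with probability $2e^{-1/(2\tau)}$. Define the polynomial
$$p(v)=\frac{\int_0^{v/\alpha}(1-t^2)^{3c}\,dt}{\int_0^1(1-t^2)^{3c}\,dt}.$$
It satisfies $p(\pm\alpha)=\pm1$, and its first $3c$ derivatives vanish at both points. Outside the exceptional event,
$$|p(v(u))-B|=O\big((\tau/\gamma)^{3c+1}\big).$$

The absolute values of the coefficients of $p$ sum to $O(\gamma^{-6c-1})$, which is at most $1/\lambda$. Hence $\lambda p(v(u))$ is a signed combination of parities with total weight at most one. Since the last bit of $u$ is $1$, both constants $\pm1$ are parities on our inputs. We may therefore write $\lambda p(v(u))$ as a convex combination of parities. In other words, it equals $f_\rho(Z^u)$ for a diagonal state $\rho$.

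Each new example is thus within total variation distance $O((\tau/\gamma)^{3c+1})$ of a noiseless example for $\rho$. The learner draws at most $(n/\gamma)^{O(1)}\tau^{-3c}$ examples. The total distance is $(n/\gamma)^{O(1)}\tau$, which is at most $0.01$ for large $C$.

With probability at least $0.98$, the learner therefore returns $h$ with $\|h-f_\rho\|\le\lambda/4$ in $L^2$. Since $\mathbb E[Bf_\rho]\ge3\lambda/4$, we get $\mathbb E[Bh]\ge\lambda/2$. The test accepts with probability at least $0.97$. $\square$

## 6 An optimal SQ learner

*Proof of Theorem 1.5.* The learner knows $D$, and the SQ model does not charge for computation. It can therefore compute the functions $g_i$ of Lemma 5.2, with $\xi=\epsilon/48$.

Run the procedure of Lemma 2.3 with $\gamma=6\xi$ and $\beta=\xi^4$. In each round, replace the outputs of the weak learner by the functions $g_i\chi_z$. Here $i$ ranges over all indices, and $z$ ranges over $O(2^n\xi^{-4}\log(1/\xi))$ fresh uniform elements of $\mathbb F_2^{2n}$.

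Suppose (3) fails for some state. Apply Lemma 5.2 to $\varphi=(\mathbb E[Y\mid x]-h)/2$. For some $i$, at least a $\xi^42^{-n}$ fraction of all $z$ satisfy
$$|\mathbb E[(Y-h)g_i\chi_z]|\ge4\xi^4.$$
With high probability, the candidate list contains such a function in every round where one is needed.

The procedure accesses the data only through estimates of $\mathbb E[(Y-h)w]$. Each is one statistical query, with function $(Y-h)w/2$ and tolerance $\beta/8$. There are $O(\beta^{-2})$ rounds, so there are $2^n\,\mathrm{poly}(1/\epsilon)$ queries in all.

When the labels come from $\rho$, the result satisfies $\|h-f_\rho\|_D^2\le\epsilon$. To output a state, project $h$ in $L^2(D)$ onto the closed convex set $\{f_\sigma:\sigma\text{ a state}\}$. This uses no queries and does not increase the distance to $f_\rho$. $\square$

At constant error and tolerance, this matches the $\Omega(2^n)$ lower bound from parities. At inverse-polynomial error it rules out the bounds of order $4^n$ or $2^{n^2}$ considered in [GL22], even for classes of arbitrary mixed states.

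## 7 Discussion and open problems

**Proper learning.** For general states our time-bounded learner outputs a predictor. Some such relaxation appears necessary. A learner that returned a state with nearly optimal correlation, and whose Pauli expectations could be estimated within the same time bound, would approximate the value of Max-3-XOR to any additive constant. Under randomized Gap-ETH this is impossible in time $2^{o(n)}$. Which classes besides stabilizer states allow a good predictor to be converted into a state?

**How general can the measurements be?** Suppose a weak pseudorandom function with $n$-bit keys has security $2^{\Omega(n)}$ and, for each fixed input, can be computed from the key using $O(n)$ AND gates and polynomially many XOR gates. Candidates appear in [BIP+18]. Storing the key in a computational basis state shows that learning under $O(n)$-doped measurements then takes exponential time. Under this assumption, the range $t=o(n)$ in Theorem 4.1 is the best possible. A natural case that we leave open is a constant-depth circuit followed by the parity of all output bits.

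**Sharper reductions.** Theorem 1.4 is uniform but requires constant error, while Theorem 5.3 permits inverse-polynomial error but uses advice. Is there a polynomial-time reduction with both advantages? We also do not know whether learning stabilizer states with classification noise, under an arbitrary distribution, reduces in polynomial time to LPN under the uniform distribution.
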